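# A Short Proof of the True Online TD(λ) Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

True online TD(λ) computes, at every time step, the same weights as the truncated λ-return algorithm (van Seijen & Sutton, 2014). Existing proofs of this theorem determine how the forward view changes when its horizon advances by one step, and then rearrange that change into the update equations of the algorithm. We give a proof that does neither. We keep the horizon fixed and run the two algorithms side by side. After each update, their difference is the eligibility trace multiplied by a discounted sum of the TD errors that remain before the horizon. This invariant is verified in three lines, and at the horizon the sum is empty. The proof is self-contained and covers arbitrary features, rewards, initial weights and time-varying step-sizes.

## 1. Why a Simpler Proof Matters

A temporal-difference (TD) method with eligibility traces can be described in two ways (Sutton, 1988; Sutton & Barto, 1998). Its *forward view* names the target toward which each estimate should move. Its *backward view* gives a cheap incremental procedure. Van Seijen and Sutton (2014) constructed a pair of such views that agree exactly under online updating: the truncated λ-return algorithm and true online TD(λ). This agreement, their Theorem 1, is what justifies the extra terms in the true online updates.

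The theorem looks harder than it is, because the forward view starts over at every time step. It generates a triangular array of weight vectors, one row per horizon, and the theorem concerns the diagonal. The proofs that we are aware of all derive a recursion along this diagonal, which requires them to relate two different rows.

We show that a calculation within one row is enough. The entries of the row differ from the true online weights by an explicit multiple of the trace, and this multiple is zero at the end of the row. Sections 2 and 3 fix the definitions. The complete proof is in Section 4.2, and Section 4.3 compares it with its predecessors.

## 2. Problem Setting and Notation

This section defines the data, the basic update and the TD error, and then reviews earlier proofs. Bold letters denote vectors, an empty sum is 0, and $0^0=1$.

### 2.1. The Data

The theorem holds for each trajectory separately, so no probabilistic assumptions are needed. Fix feature vectors $\boldsymbol\phi_0,\boldsymbol\phi_1,\ldots\in\mathbb R^d$, rewards $R_1,R_2,\ldots$, step-sizes $\alpha_0,\alpha_1,\ldots$, parameters $\gamma,\lambda\in[0,1]$, and initial weights $\boldsymbol\theta_{init}\in\mathbb R^d$.

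The trajectory may be infinite, or it may terminate at a time $T$ with $\boldsymbol\phi_T=\mathbf 0$. It suffices to treat one episode, because both algorithms carry only their final weights into the next.

### 2.2. Updates and TD Errors

We write the standard linear update of $\boldsymbol\theta$ toward a target $U$ at step $k$ as

$$f_k(\boldsymbol\theta,U)=\boldsymbol\theta+\alpha_k\big[U-\boldsymbol\theta^\top\boldsymbol\phi_k\big]\boldsymbol\phi_k. \tag{1}$$

The only property of $f_k$ that we use is that it is linear in the pair $(\boldsymbol\theta,U)$.

Both algorithms evaluate a state with the weights they held one step earlier. If an algorithm has weights $\boldsymbol w_k$ at time $k$, its estimates and TD errors are

$$V_0=\boldsymbol\theta_{init}^\top\boldsymbol\phi_0,\qquad V_{k+1}=\boldsymbol w_k^\top\boldsymbol\phi_{k+1},\qquad \delta_k=R_{k+1}+\gamma V_{k+1}-V_k. \tag{2}$$

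Each algorithm forms these numbers from its own weights, so their agreement is part of what must be proven.

### 2.3. Other Proofs of the Equivalence

Van Seijen and Sutton (2014) proceed in three stages. Their Lemma 1 finds the change in each target when the horizon moves from $t$ to $t+1$. Their Lemma 2 carries these changes through the first $t$ updates by induction. A final calculation appends the new update and regroups the terms into true online TD(λ).

Van Hasselt, Mahmood and Sutton (2014) prove a more general equivalence, under a hypothesis on how the targets change between consecutive horizons. Van Hasselt and Sutton (2015) and van Seijen et al. (2016, Appendix B) derive the backward view by unrolling the forward view into products of the matrices $\mathbf I-\alpha_k\boldsymbol\phi_k\boldsymbol\phi_k^\top$, and then relating consecutive horizons.

Two of our ingredients come from earlier work. Lemma 1 below, which writes a λ-return as a sum of TD errors, is standard. It appears in this form in van Seijen (2016, Appendix A), and we include its short proof. The observation that the trace and the forward view are driven by the same linear map is in van Hasselt and Sutton (2015).

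That paper also contains the closest relative of our invariant. When all updates in a row share one target, it writes each entry of the row as an auxiliary vector plus the trace times that target. It then uses this formula to subtract consecutive rows.

## 3. The Online Forward View

For $0\le k<t$, the $n$-step return and the λ-return truncated at horizon $t$ are

$$G_k^{(n)}=\sum_{i=1}^{n}\gamma^{i-1}R_{k+i}+\gamma^nV_{k+n}, \tag{3}$$

$$G_k^{\lambda|t}=(1-\lambda)\sum_{n=1}^{t-k-1}\lambda^{n-1}G_k^{(n)}+\lambda^{t-k-1}G_k^{(t-k)}. \tag{4}$$

At time $t$, the *truncated λ-return algorithm* returns to the initial weights and makes one update for each state visited so far:

$$\boldsymbol\theta_{t,0}=\boldsymbol\theta_{init},\qquad \boldsymbol\theta_{t,k+1}=f_k\big(\boldsymbol\theta_{t,k},\,G_k^{\lambda|t}\big)\quad\text{for }0\le k<t. \tag{5}$$

Its weight vector at time $t$ is $\boldsymbol\theta_{t,t}$, so it uses (2) with $\boldsymbol w_k=\boldsymbol\theta_{k,k}$. The definition is not circular: row $t$ uses only $V_1,\ldots,V_t$, which come from earlier rows. Equations (3)–(5) are equations (6), (8) and (9) of van Seijen and Sutton (2014).

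## 4. True Online TD(λ)

We first state the algorithm, then prove the equivalence, and finally identify the work that the proof saves.

### 4.1. The Algorithm

*True online TD(λ)* starts from $\boldsymbol\theta_0=\boldsymbol\theta_{init}$ and $\boldsymbol e_{-1}=\mathbf 0$, uses (2) with $\boldsymbol w_k=\boldsymbol\theta_k$, and sets

$$\begin{aligned}
\boldsymbol e_k&=\gamma\lambda\boldsymbol e_{k-1}+\alpha_k\big[1-\gamma\lambda\,\boldsymbol e_{k-1}^\top\boldsymbol\phi_k\big]\boldsymbol\phi_k,\\
\boldsymbol\theta_{k+1}&=\boldsymbol\theta_k+\alpha_k\big[V_k-\boldsymbol\theta_k^\top\boldsymbol\phi_k\big]\boldsymbol\phi_k+\delta_k\boldsymbol e_k.
\end{aligned}$$

Together with (2), these are equations (10)–(12) of van Seijen and Sutton (2014), initialized as in their Algorithm 2. In the notation (1), they read

$$\boldsymbol e_k=f_k(\gamma\lambda\boldsymbol e_{k-1},\,1),\qquad \boldsymbol\theta_{k+1}=f_k(\boldsymbol\theta_k,V_k)+\delta_k\boldsymbol e_k. \tag{6}$$

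### 4.2. Equivalence to the Forward View

For a fixed horizon $t$ and $0\le k\le t$, let

$$D_k=\sum_{i=0}^{t-k-1}(\gamma\lambda)^i\,\delta_{k+i}$$

be the discounted sum of the remaining TD errors. Thus $D_t=0$, and $D_k-\delta_k=\gamma\lambda D_{k+1}$ for $k<t$.

**Lemma 1** *For $0\le k<t$, we have $G_k^{\lambda|t}=V_k+D_k$.*

**Proof** By telescoping, $G_k^{(n)}=V_k+\sum_{i=0}^{n-1}\gamma^i\delta_{k+i}$. For $0\le i<t-k$, the coefficients in (4) of the returns with $n>i$ add up to $\lambda^i$. Hence, in $G_k^{\lambda|t}$, the term $V_k$ has coefficient 1 and the term $\gamma^i\delta_{k+i}$ has coefficient $\lambda^i$. ∎

**Theorem 1** (van Seijen & Sutton, 2014) *For every time step $t$, the two algorithms have the same weights: $\boldsymbol\theta_{t,t}=\boldsymbol\theta_t$.*

**Proof** Fix $t$, and assume inductively that the weights agree at all earlier times. By (2), the two algorithms then share $V_0,\ldots,V_t$ and $\delta_0,\ldots,\delta_{t-1}$. We claim that

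$$\boldsymbol\theta_{t,k}=\boldsymbol\theta_k+\gamma\lambda D_k\,\boldsymbol e_{k-1}\qquad\text{for }0\le k\le t. \tag{7}$$

For $k=0$, both sides are $\boldsymbol\theta_{init}$. If (7) holds for some $k<t$, then

$$\begin{aligned}
\boldsymbol\theta_{t,k+1}
&=f_k\big(\boldsymbol\theta_k+\gamma\lambda D_k\boldsymbol e_{k-1},\;V_k+D_k\big)&&\text{by (5) and Lemma 1}\\
&=f_k(\boldsymbol\theta_k,V_k)+D_k\,f_k(\gamma\lambda\boldsymbol e_{k-1},1)&&\text{by linearity}\\
&=\boldsymbol\theta_{k+1}+(D_k-\delta_k)\,\boldsymbol e_k&&\text{by (6).}
\end{aligned}$$

Because $D_k-\delta_k=\gamma\lambda D_{k+1}$, this is (7) for $k+1$. So (7) holds for $k=t$, where $D_t=0$ gives $\boldsymbol\theta_{t,t}=\boldsymbol\theta_t$. ∎

### 4.3. Comparison with Earlier Proofs

Table 1 lists the calculations made in the two approaches. Both also need the remark that equal past weights give equal estimates $V_k$. That remark is the only use we make of the induction on $t$.

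*Table 1. Calculations used to prove Theorem 1.*

| Task | Earlier proofs | This proof |
|---|---|---|
| Express the targets through TD errors | Difference between two horizons | One telescoping sum |
| Carry the targets through the updates | Induction on the difference of two rows, or unrolled matrix products | Three-line induction in one row |
| Recover the true online weight update | Further expansion and regrouping | Not needed |

The saving comes from the choice of induction hypothesis. A formula for the difference of two rows relates the forward view to itself, so the true online weight update must still be extracted from it. In the original proof, this means assembling the trace recursion twice, once in Lemma 2 and again in the final calculation. The invariant (7) already contains the true online weights. Each of the two equations in (6) is used once, no inner product is expanded, and the last update of a row is treated like every other.

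The invariant could be recovered after the fact, by summing equation (14) of van Seijen and Sutton (2014) over horizons and applying their theorem. Our contribution is the observation that it can be proven directly, and that it then replaces both their Lemma 2 and their final calculation.

The invariant also explains the theorem. After $k$ updates, the forward view has already credited the first $k$ states with the TD errors $\delta_k,\ldots,\delta_{t-1}$, which the backward view has not yet observed. This advance credit is exactly $\gamma\lambda D_k\boldsymbol e_{k-1}$. At the horizon, no unobserved errors remain.

## 5. Control

The proof places no condition on how the trajectory is generated. It therefore covers true online Sarsa(λ), in which $\boldsymbol\phi_k$ is the feature vector of a state-action pair. The actions and step-sizes may depend on the current weights, since Theorem 1 applies to whichever sequence of features, rewards and step-sizes is realized.

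## 6. Conclusion

We proved the equivalence of true online TD(λ) and the truncated λ-return algorithm, in its original generality, from one telescoping sum and one invariant. The invariant gives the exact gap between the two views after each update, and the theorem is the case in which the gap is an empty sum. The argument needs no differences between horizons, no matrix products, and no separate derivation of the weight update.
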